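# A SHORT PROOF OF THE CONVERGENCE OF COSIMLA, AND A CORRECTED VARIANCE COMPARISON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof that the COSIMLA algorithm of Zheng, Infanger, and Glynn is strongly consistent for every irreducible positive recurrent Markov chain and every finite "center" containing the regeneration state. The proof subtracts the algorithm's linear system from the balance equations and sums a telescoping series. Central limit theorems and confidence intervals follow under second moment conditions, as do the versions for jump processes with a positive recurrent embedded chain. The further published claim that COSIMLA is always at least as efficient as the time average is false, as a four-state example shows. We prove that comparison, whenever the cycle variance is finite, after adding an explicit control variate. The control variate vanishes when the center has a single exit state.

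## 1 INTRODUCTION

The subject of this paper is the COSIMLA ("COmbined SIMulation and Linear Algebra") method of (Zheng, Infanger, and Glynn 2022), hereafter ZIG. The method computes a stationary distribution by solving a linear system on a finite set $A$ and simulating paths from just outside $A$ to a regeneration state $z\in A$. ZIG has no numbered theorems. Its main result is that, for every such $A$, the estimator is a ratio of unbiased estimators, is strongly consistent, and, given a finite variance, obeys a central limit theorem (CLT) that yields confidence intervals. This is Theorem 1 below.

The original proof, which is the only one we know, starts from the regenerative ratio formula and cuts a cycle at its first exit from $A$. It applies the strong Markov property there. It then makes two summations over paths, one for the reward before the exit and one for the distribution of the exit state. Our proof of Theorem 1 uses none of these steps. The simulated paths start from the normalized residual of the truncated linear system, and this fact alone makes the method correct. The ratio formula comes out as a by-product.

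ZIG also claims that COSIMLA never has a larger asymptotic variance per simulated transition than the time average. **We do not prove this claim as stated, because it is false.** We give a counterexample, and we prove a sharp form of the inequality for a corrected estimator. The two estimators coincide in ZIG's numerical experiments.

Simulating from a residual is an old idea; see the sequential Monte Carlo method of (Halton 1962). Our identity (5) is an undiscounted analogue of the "push" invariant for PageRank in (Andersen, Chung, and Lang 2006), which (Wang, Yang, Xiao, Wei, and Yang 2017) combine with random walks. Iterating the balance equations with one state removed is the textbook route to uniqueness of invariant measures; see Section 1.7 of (Norris 1997). The simplification here consists of applying these ideas to COSIMLA. For related work, see (Glynn and Zheng 2023), which extends the algorithm to finite regeneration sets, and (Glynn and Zheng 2025), which uses the first-exit decomposition to bound truncation errors.

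Section 2 proves the main theorem. Sections 3 and 4 deduce its versions for stationary distributions and for jump processes. Section 5 contains the counterexample and the corrected comparison.

## 2 THE PROOF FOR MARKOV CHAIN STATIONARY EXPECTATIONS

Let $X=(X_j:j\ge0)$ be an irreducible positive recurrent Markov chain on a finite or countable set $S$, with transition matrix $P$ and stationary distribution $\pi$. Measures are row vectors and functions are column vectors. We write $e$ for the function identically equal to $1$, and $\delta_z$ for the unit mass at $z$. The goal is to compute $\alpha=\pi r$ for a reward $r:S\to[0,\infty)$.

Fix a finite set $A$ and a state $z\in A$, and put $\tau=\inf\{j\ge1:X_j=z\}$. Let $K$ be $P$ with column $z$ replaced by zeros, so that
$$K^j(x,y)=\mathbb P_x(X_j=y,\ \tau>j).$$
Let $C$ be the $A\times A$ block of $K$. By recurrence, $0\le C^j(x,y)\le\mathbb P_x(\tau>j)\to0$. The finite matrix $I-C$ therefore has the non-negative inverse $\sum_{j\ge0}C^j$.

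The linear algebra phase of COSIMLA computes
$$\chi=\delta_z(I-C)^{-1},\qquad \mu(y)=(\chi P)(y)\,\mathbf 1(y\notin A),\qquad p=\mu e,\tag{1}$$
where $\chi$ is extended by zero outside $A$. Here $\chi(z)=1$, and the restriction of $\chi$ to $A-\{z\}$ is ZIG's vector $\chi_z$.

Put $\nu=\pi/\pi(z)$. The balance equations $\pi=\pi P$ give
$$\nu-\nu K=\delta_z,\tag{2}$$
while (1), read separately on $A$ and on $A^c$, gives
$$\chi-\chi K=\delta_z-\mu.\tag{3}$$
Every absolutely summable row vector $u$ satisfies
$$u=\sum_{j\ge0}(u-uK)K^j,\tag{4}$$
because the first $m$ terms sum to $u-uK^m$, and $\|uK^m\|_1\le\sum_x|u(x)|\,\mathbb P_x(\tau>m)\to0$ by dominated convergence. Subtracting (3) from (2) and taking $u=\nu-\chi$, we obtain
$$\boxed{\ \nu=\chi+\sum_{j\ge0}\mu K^j.\ }\tag{5}$$

If $p=0$, then $\nu=\chi$ and there is nothing to simulate. We assume from now on that $p>0$. The simulation phase draws $W$ from $\mu/p$, runs the chain from $W$ until time $\tau$, and records the visit counts $\Gamma(y)=\sum_{j<\tau}\mathbf 1(X_j=y)$. The series in (5) is exactly $p\,\mathbb E\Gamma$, so
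$$\nu=\chi+p\,\mathbb E\Gamma.\tag{6}$$

Let $(W_i,\Gamma_i)$ be independent and identically distributed (iid) copies of $(W,\Gamma)$. The $i$th path has reward $R_i=\Gamma_ir$ and length $V_i=\Gamma_ie$. With bars denoting sample means, the COSIMLA estimator is
$$\alpha_n=\frac{\kappa_n(r)}{\kappa_n(e)},\qquad\text{where }\ \kappa_n(r)=\chi r+p\bar R_n,\quad \kappa_n(e)=\chi e+p\bar V_n.$$
Put $\kappa(r)=\nu r$, so that $\alpha=\kappa(r)/\kappa(e)$ and $\kappa(e)=1/\pi(z)<\infty$.

**Remark 1** Taking $u=\nu$ in (4) gives $\kappa(r)=\mathbb E_z\sum_{j<\tau}r(X_j)$. This proves the regenerative ratio formula and shows that our $\kappa$ agrees with ZIG's.

When $\alpha<\infty$, define
$$Z_i=(R_i-\mathbb ER_1)-\alpha(V_i-\mathbb EV_1),\qquad \sigma=\frac{p\,(\mathbb EZ_1^2)^{1/2}}{\kappa(e)},\qquad \sigma_n=\frac{p\,s_n(R-\alpha_nV)}{\kappa_n(e)},$$
where $s_n(\cdot)$ is the sample standard deviation of the first $n$ terms of a sequence. Let $N(t)=\max\{n:V_1+\dots+V_n\le t\}$ count the paths completed within $t$ transitions, and let $\mathcal N$ be a standard normal random variable.

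**Theorem 1** *(a) We have $\mathbb E\kappa_n(r)=\kappa(r)$, $\mathbb E\kappa_n(e)=\kappa(e)$, and $\alpha_n\to\alpha$ a.s.*

*Suppose further that $\alpha<\infty$ and $\mathbb EZ_1^2<\infty$. Then:*

*(b) $n^{1/2}(\alpha_n-\alpha)\Rightarrow\sigma\mathcal N$ and $t^{1/2}(\alpha_{N(t)}-\alpha)\Rightarrow(\mathbb EV_1)^{1/2}\sigma\mathcal N$.*

*(c) $\sigma_n\to\sigma$ a.s. Hence, if $\sigma>0$ and $q>0$, the interval $\alpha_n\pm q\sigma_nn^{-1/2}$ covers $\alpha$ with probability tending to $\mathbb P(|\mathcal N|\le q)$.*

*Proof.* Multiplying (6) by $r$ and by $e$ gives unbiasedness. The strong law for non-negative iid variables then gives the rest of (a), even if $\alpha=\infty$.

Since $\kappa_n(r)-\alpha\kappa_n(e)$ has mean zero,
$$\alpha_n-\alpha=\frac{p\,\bar Z_n}{\kappa_n(e)}.\tag{7}$$
The first limit in (b) is therefore the iid CLT. Anscombe's theorem states that the CLT for $n^{1/2}\bar Z_n$ persists at random indices $N(t)$ whenever $N(t)/t$ converges in probability to a positive constant; see Section 1.3 of (Gut 2009). The strong law gives $N(t)/t\to1/\mathbb EV_1$, so the second limit follows.

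For (c), note that $s_n(Z)^2\to\mathbb EZ_1^2$ a.s. By the triangle inequality and (7),
$$|s_n(R-\alpha_nV)-s_n(Z)|\le\frac{p}{\kappa_n(e)}\,|\bar Z_n|\,s_n(V).$$
The right side tends to zero a.s. This is immediate if $\mathbb EV_1^2<\infty$, and Lemma 1 below covers the general case. ∎

ZIG asserts the almost sure convergence in (c) without proof and without assuming $\mathbb EV_1^2<\infty$. Convergence in probability, which suffices for the confidence interval, is classical for regenerative variance estimators; see (Glynn and Iglehart 1993). The following fact about iid sequences is needed only for the almost sure statement.

**Lemma 1** *If $(Z_i,V_i)$ are iid with $\mathbb EZ_1=0$, $\mathbb EZ_1^2<\infty$, and $\mathbb E|V_1|<\infty$, then $\bar Z_n^2\cdot n^{-1}\sum_{i\le n}V_i^2\to0$ a.s.*

*Proof.* For $m\in\{1,2,4,\dots\}$, put $M_n^{(m)}=(n\bar Z_n)^2\sum_{i\le n}V_i^2\mathbf 1(|V_i|\le m)$. This is a submartingale in $n$, because the first factor is a non-negative submartingale and the second is non-negative and non-decreasing. By independence,
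$$m^{-3}\,\mathbb EM_m^{(m)}\le\mathbb E\Big[\Big(\frac{Z_1^2}{m^2}+\frac{\mathbb EZ_1^2}{m}\Big)V_1^2\,\mathbf 1(|V_1|\le m)\Big].$$
Summing the two geometric series over $m$ gives at most $(\tfrac43+2\mathbb E|V_1|)\,\mathbb EZ_1^2<\infty$. Doob's maximal inequality and the Borel–Cantelli lemma now yield $m^{-3}\max_{n\le m}M_n^{(m)}\to0$ a.s. Since $\max_{i\le m}|V_i|/m\to0$ a.s., all the indicators equal $1$ for large $m$. Choosing $m$ with $m/2<n\le m$ finishes the proof. ∎

## 3 THE PROOF FOR MARKOV CHAIN STATIONARY DISTRIBUTIONS

COSIMLA estimates $\pi_A=(\pi(x):x\in A)$ by
$$\pi_n(x)=\frac{\chi(x)+p\bar\Gamma_n(x)}{\kappa_n(e)},\qquad x\in A.$$
This is $\alpha_n$ with $r$ the indicator of $x$, so $\pi_n\to\pi_A$ a.s. by Theorem 1.

Suppose that $\mathbb EV_1^2<\infty$. Since $0\le\Gamma_1(x)\le V_1$, the vector $(\Gamma_1(x)-\pi(x)V_1:x\in A)$ has a finite covariance matrix $\Sigma$. Apply (7) in each coordinate. The multivariate CLT and the continuous mapping theorem give
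$$n^{1/2}(\pi_n-\pi_A)\Rightarrow\mathcal G,\qquad n^{1/2}\|\pi_n-\pi_A\|_1\Rightarrow\|\mathcal G\|_1,\tag{8}$$
where $\mathcal G$ is a centered Gaussian vector with covariance $(p/\kappa(e))^2\Sigma$.

**Remark 2** ZIG leaves the moment condition for (8) implicit, and ours is necessary. Because $1/\pi_n(z)=\chi e+p\bar V_n$, the first limit in (8) makes $n^{1/2}(\bar V_n-\mathbb EV_1)$ converge in distribution. For iid variables this forces $\mathbb EV_1^2<\infty$; see Section 3.4 of (Durrett 2019).

## 4 THE PROOF FOR MARKOV JUMP PROCESSES

Now let $\pi$ be the stationary distribution of an irreducible positive recurrent jump process with rate matrix $Q$ and jump rates $\lambda(x)=-Q(x,x)$. As in ZIG, assume that the embedded chain, with transition matrix $J$, is positive recurrent. Construct $\nu$, $\chi$, and $\Gamma$ from $J$ as in Section 2.

The equation $\pi Q=0$ says that $(\pi(x)\lambda(x):x\in S)$ is invariant for $J$. An irreducible recurrent chain has only one invariant measure up to scaling (Norris 1997, Section 1.7), so this measure is a multiple of $\nu$. With $\tilde r=r/\lambda$ and $\tilde e=e/\lambda$, it follows that
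$$\pi r=\kappa(\tilde r)/\kappa(\tilde e),\qquad 0<\kappa(\tilde e)<\infty.$$

The estimator is $\kappa_n(\tilde r)/\kappa_n(\tilde e)$. Multiply (6) by $\tilde r$ and $\tilde e$ in place of $r$ and $e$, and set $R_i=\Gamma_i\tilde r$ and $V_i=\Gamma_i\tilde e$. Theorem 1 and (8) then hold, with the same proofs, under the same moment conditions on these variables. The only change is that a path still costs $\Gamma_ie$ transitions. This quantity replaces $V_i$ in the definition of $N(t)$ and in the factor $(\mathbb EV_1)^{1/2}$.

## 5 A COUNTEREXAMPLE AND A CORRECTED VARIANCE COMPARISON

We return to discrete time, with $\alpha<\infty$. Put $f=r-\alpha e$ and $D=\sum_{j<\tau}f(X_j)$. If $\mathbb E_zD^2<\infty$, then the time average $\alpha(t)=t^{-1}\sum_{j<t}r(X_j)$ satisfies
$$t^{1/2}(\alpha(t)-\alpha)\Rightarrow v\mathcal N,\qquad v^2=\mathbb E_zD^2/\kappa(e);$$
see Section I.16 of (Chung 1967). ZIG's efficiency claim is that
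$$\mathbb EV_1\cdot\sigma^2\le v^2.\tag{9}$$

**Example 1** Let $S=\{0,1,2,3\}$, $z=0$, and $A=\{0,1\}$. For $0<\varepsilon\le1/2$, take
$$P=\begin{pmatrix}0&\frac12&\frac12&0\\0&0&0&1\\1&0&0&0\\1&0&0&0\end{pmatrix},\qquad r=\begin{pmatrix}1\\0\\1-\varepsilon\\2+\varepsilon\end{pmatrix}.$$
The chain is irreducible and aperiodic, with $\pi=(2,1,1,1)/5$, $\alpha=1$, and $\kappa(e)=5/2$. Its two equally likely cycles, $0\to2\to0$ and $0\to1\to3\to0$, have $D=-\varepsilon$ and $D=\varepsilon$. For COSIMLA, $p=1$, $W$ is uniform on $\{2,3\}$, $V_1=1$, and $Z_1=\pm(1+2\varepsilon)/2$. Hence
$$\mathbb EV_1\cdot\sigma^2=\frac{(1+2\varepsilon)^2}{25}>\frac{2\varepsilon^2}{5}=v^2.$$
So (9) fails, and the ratio of its two sides is unbounded as $\varepsilon\downarrow0$.

The error in ZIG occurs in the conditioning step just before that paper's inequality (5). There, the conditional mean of the reward earned before leaving $A$ is replaced by its unconditional mean. But the conditional mean can depend on the exit state, and in Example 1 it offsets the reward earned afterwards. The remedy is to restore this term.

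Let $T=\inf\{j\ge0:X_j\notin A\}$ and $F=\{T<\tau\}$. For $x,w\in A$, we have $C^j(x,w)=\mathbb P_x(X_j=w,\ j<T\wedge\tau)$. Summing over the time and place of the last step before the exit gives, for $y\notin A$,
$$H(x,y):=\sum_{w\in A}(I-C)^{-1}(x,w)P(w,y)=\mathbb P_x(F,\ X_T=y).$$
In particular, $\mu(y)=H(z,y)$ and $p=\mathbb P_z(F)$. For $\mu(y)>0$, define
$$g_r(y):=\frac1{\mu(y)}\sum_{x\in A}\chi(x)r(x)H(x,y)=\mathbb E_z\Big[\sum_{j<T}r(X_j)\,\Big|\,F,\ X_T=y\Big].\tag{10}$$
The second equality holds because the Markov property gives $\mathbb P_z(X_j=x,\ j<T,\ F,\ X_T=y)=C^j(z,x)H(x,y)$. Define $g_e$ and $g_f=g_r-\alpha g_e$ in the same way. Computing $g_r$ and $g_e$ takes two more linear solves with the matrix $I-C$.

The corrected estimator is $\alpha_n^*=\kappa_n^*(r)/\kappa_n^*(e)$, where
$$\kappa_n^*(r)=\kappa_n(r)+\frac pn\sum_{i=1}^n\big(g_r(W_i)-\mathbb Eg_r(W)\big).$$
By (10), $p\,\mathbb Eg_r(W)\le\chi r$, and likewise for $e$. So the added terms are integrable, and $\kappa_n^*(e)\ge p\bar V_n>0$. Put
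$$Z_i^*=Z_i+g_f(W_i)-\mathbb Eg_f(W),\qquad \sigma_*^2=\frac{p^2\operatorname{Var}Z_1^*}{\kappa(e)^2},\qquad \theta=\frac{p\,\mathbb EV_1}{\kappa(e)}.$$
By (6), $\theta=1-\chi e/\kappa(e)<1$.

**Theorem 2** *Suppose that $\alpha<\infty$ and $\mathbb E_zD^2<\infty$. Then $\alpha_n^*\to\alpha$ a.s., $t^{1/2}(\alpha^*_{N(t)}-\alpha)\Rightarrow(\mathbb EV_1)^{1/2}\sigma_*\mathcal N$, and*
$$\mathbb EV_1\cdot\sigma_*^2\le\theta v^2.\tag{11}$$

*Proof.* Work under $\mathbb P_z(\cdot\mid F)$, so that $X_T$ has the law of $W$. By the strong Markov property, the paths before and after $T$ are independent given $X_T$. By (10), the conditional expectation of $D$ given $(X_T,X_{T+1},\dots)$ is therefore
$$g_f(X_T)+\sum_{j=T}^{\tau-1}f(X_j),$$
which has the law of $Z_1^*$ plus a constant. Conditional expectation does not increase second moments, so
$$p\operatorname{Var}Z_1^*\le p\,\mathbb E_z[D^2\mid F]\le\mathbb E_zD^2=\kappa(e)v^2.$$
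Multiplying by $\theta/\kappa(e)$ gives (11). The added terms have mean zero, so $\alpha_n^*-\alpha=p\bar Z_n^*/\kappa_n^*(e)$ and $\kappa_n^*(e)\to\kappa(e)$ a.s. The two limits follow as in Theorem 1. ∎

The bound is sharp. In Example 1, $Z_1^*=\pm\varepsilon$ and $\theta=2/5$, so both sides of (11) equal $4\varepsilon^2/25$. As in ZIG, the comparison counts simulated transitions and omits the cost of the linear algebra.

**Remark 3** If $g_f(W)$ is constant, then $Z_i^*=Z_i$, and (11) proves (9) for the original estimator. This holds when $A=\{z\}$, and also when only one state outside $A$ can be reached from $A$ in one step. In both cases $\alpha_n^*=\alpha_n$. The second case includes all of ZIG's birth–death experiments.

## 6 CONCLUSION

The convergence theory of COSIMLA reduces to identity (5) and limit theorems for iid sequences. The variance comparison with the time average depends in addition on how the rewards before and after the first exit are correlated. It can fail for the original estimator. When the cycle variance is finite, it holds, with an extra factor $\theta<1$, once the control variate (10) is included.

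## REFERENCES

Andersen, R., F. Chung, and K. Lang. 2006. "Local Graph Partitioning Using PageRank Vectors". In *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*, 475–486.

Chung, K. L. 1967. *Markov Chains with Stationary Transition Probabilities*. 2nd ed. Springer.

Durrett, R. 2019. *Probability: Theory and Examples*. 5th ed. Cambridge University Press.

Glynn, P. W., and D. L. Iglehart. 1993. "Conditions for the Applicability of the Regenerative Method". *Management Science* 39(9):1108–1111.

Glynn, P. W., and Z. Zheng. 2023. "COSIMLA with General Regeneration Set to Compute Markov Chain Stationary Expectations". In *Proceedings of the 2023 Winter Simulation Conference*.

Glynn, P. W., and Z. Zheng. 2025. "A Regeneration-based a Posteriori Error Bound for a Markov Chain Stationary Distribution Truncation Algorithm". arXiv:2505.03157.

Gut, A. 2009. *Stopped Random Walks: Limit Theorems and Applications*. 2nd ed. Springer.

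Halton, J. H. 1962. "Sequential Monte Carlo". *Proceedings of the Cambridge Philosophical Society* 58:57–78.

Norris, J. R. 1997. *Markov Chains*. Cambridge University Press.

Wang, S., R. Yang, X. Xiao, Z. Wei, and Y. Yang. 2017. "FORA: Simple and Effective Approximate Single-Source Personalized PageRank". In *Proceedings of the 23rd ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, 505–514.

Zheng, Z., A. Infanger, and P. W. Glynn. 2022. "Combining Numerical Linear Algebra with Simulation to Compute Stationary Distributions". In *Proceedings of the 2022 Winter Simulation Conference*.
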